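# Dual Principal Component Pursuit: The Outlier Threshold for Spurious Local Minima

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dual Principal Component Pursuit (DPCP) finds a normal vector to a $d$-dimensional subspace of $\mathbb R^D$ by minimizing an $\ell_1$ norm on the sphere. With $N$ random inliers, its global minimizers are correct for up to order $N^2$ random outliers. We ask how many outliers it takes to create an incorrect *local* minimizer, and determine the threshold for all fixed $2\le d<D$. It is $N^{1-(d-1)/(2(D-d))}$ if $3d<2D+1$, it is $(\log N)^{1/(D-d)}$ if $3d=2D+1$, and it is of constant order if $3d>2D+1$. In particular, for a hyperplane in dimension at least five, one outlier suffices with probability bounded away from zero, however many inliers there are. We also find the exact asymptotic mean of the number of incorrect minimizers. Above the threshold, this number divided by its mean converges in law to the local time of a Gaussian gradient field, which we prove is almost surely positive.

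## 1. Introduction

Consider unit vectors $a_1,\dots,a_{N+M}\in\mathbb R^D$, of which $N$ are inliers in a $d$-dimensional subspace $\mathcal S$ and $M$ are outliers. DPCP (Tsakiris and Vidal, 2018) seeks a normal vector to $\mathcal S$ by solving
$$\min_{|b|=1} f(b),\qquad f(b):=\sum_i|a_i\cdot b|. \tag{1}$$
In the *random spherical model* the points are independent, the inliers are uniform on the unit sphere of $\mathcal S$, and the outliers are uniform on that of $\mathbb R^D$. For this model, Zhu et al. (2018) showed that global minimizers are normal to $\mathcal S$ for $M$ up to order $N^2$. Their Lemma 1 confines every critical point that is not normal to a thin band around $\mathcal S$, and their algorithms are started outside that band.

Call a local minimizer of (1) *spurious* if it is not normal to $\mathcal S$. *How many outliers does it take to put a spurious minimizer in the band?* Without outliers there is none. The expected objective has none for any $M$, and it is maximal on $\mathcal S$. One might therefore expect a vanishing fraction of outliers to be harmless. We show that this is false for every $2\le d<D$.

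### 1.1 Related Work

**DPCP and subspace recovery.** Späth and Watson (1987) and Tsakiris and Vidal (2018) observed that solutions of (1) are orthogonal to $D-1$ data points, and studied a recursion of linear programs for finding them. Maunu, Zhang and Lerman (2019) exclude other local minima near the true subspace for the analogous problem on the Grassmannian. Lerman, Li, Maunu and Zhang (2025) obtain global convergence with a smoothed objective. These works do not decide whether the band contains local minima of (1).

**Nonsmooth landscapes.** Davis, Drusvyatskiy and Paquette (2020) localized the stationary points of robust phase retrieval. The work closest to ours is by Wang, Díaz and Jiang (2026), who proved that this objective has spurious minima with asymptotic probability at least $0.136$. They combine a Kac–Rice formula, a local limit theorem and a second moment bound. Our moment computations follow the same scheme.

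**Random fields.** We use local times in the sense of Geman and Horowitz (1980). The case $3d=2D+1$ is a hitting problem in a critical dimension. Its prototype is the range of planar random walk (Dvoretzky and Erdős, 1951). For Gaussian fields, see Dalang, Mueller and Xiao (2017) and Hakiki, Lee and Xiao (2026).

### 1.2 Main Contribution and Outline

- *Threshold.* Theorem 1 gives the number of outliers at which spurious minimizers appear. Table 1 lists the hyperplane cases, including $D=4$, which arises when fitting planes to 3D point clouds.
- *Number and location.* Theorems 2 and 3 give their mean number, their distance from $\mathcal S$, and a limit law.
- *Algorithms.* Section 3 shows that each of them traps the recursion of linear programs.

| $D$ | Threshold for $M$ | Mean number of spurious minimizers, $1\le M\ll N$ |
|---|---|---|
| $3$ | $\sqrt N$ | $\sim M\sqrt{\pi/N}$ |
| $4$ | $\log N$ | $\sim 4M/\pi$ |
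| $\ge5$ | $1$ | $\asymp MN^{(D-4)/2}$ |

*Table 1: Hyperplanes ($d=D-1$).*

### 1.3 Notation

Throughout, the data follow the random spherical model, $2\le d<D$ are fixed, $N\to\infty$, and $M=o(N^2)$. Constants $c,C$ and those implicit in $\lesssim,\asymp$ may depend on $d,D$ and on parameters declared fixed. Put
$$k=d-1,\qquad q=D-d,\qquad m=D-1,\qquad n=N+M.$$
We write $P_E$ for orthogonal projection onto $E$ and $(M)_q=M(M-1)\cdots(M-q+1)$. The unit sphere of $\mathcal S$ is $\mathbb S$, with area $|\mathbb S|$, uniform probability measure $\nu$, and tangent spaces $T_s=\mathcal S\cap s^\perp$.

For a uniform unit vector in $\mathbb R^p$, let $c_p$ be the mean absolute value of one coordinate and $\gamma_p$ the density of that coordinate at zero. Then $c_p=2\gamma_p/(p-1)$. Finally, set
$$\sigma^2=\frac Nd+\frac MD,\qquad w=\frac{\sqrt{M/D}}{Nc_d}\to0,\qquad \Lambda=n^{k/2}\Big(\frac MN\Big)^q.$$

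## 2. Local Optimality Analysis for Dual Principal Component Pursuit

### 2.1 Geometry of the Local Minimizers

With $\operatorname{sign}0=0$, define
$$I(b)=\{i:a_i\cdot b=0\},\quad g(b)=P_{b^\perp}\sum_i\operatorname{sign}(a_i\cdot b)a_i,\quad \Pi_I=\Big\{\sum_{i\in I}\lambda_ia_i:|\lambda_i|<1\Big\}.$$
Almost surely, any $d$ inliers span $\mathcal S$, and any set of at most $D$ points with at most $k$ inliers is linearly independent. Hence for $b\notin\mathcal S^\perp$ we have $f(b)>0$, and $I(b)$ indexes independent points, at most $k$ of them inliers. For small $z\perp b$,
$$f\Big(\frac{b+z}{|b+z|}\Big)=\frac{f(b)+g(b)\cdot z+\sum_{i\in I(b)}|a_i\cdot z|}{\sqrt{1+|z|^2}}.$$
So $b$ is a local minimizer exactly when $g(b)\cdot z+\sum_{I(b)}|a_i\cdot z|>0$ for all nonzero $z\perp b$. This says that $g(b)$ is interior to $\Pi_{I(b)}$ within $b^\perp$, and proves the following lemma.

**Lemma 1.** *Almost surely, a unit vector $b\notin\mathcal S^\perp$ is a local minimizer if and only if $|I(b)|=m$ and $g(b)\in\Pi_{I(b)}$. In that case $|g(b)|\le m$ and $I(b)$ contains at least $q$ outliers.*

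### 2.2 The Threshold and the Number of Spurious Minimizers

Let $Z$ be the number of spurious minimizers, counting $b$ and $-b$ separately. By Lemma 1, $Z=0$ if $M<q$, so we assume $M\ge q$ from now on. Define
$$M_*=\begin{cases}N^{1-k/(2q)},&k<2q,\\ (\log N)^{1/q},&k=2q,\\ 1,&k>2q.\end{cases}$$
Note that $k=2q$ means $3d=2D+1$.

**Theorem 1 (threshold).**

1. *If $M/M_*\to0$, then $\mathbb P[Z>0]\to0$.*
2. *If $\liminf M/M_*>0$, then $\liminf\mathbb P[Z>0]>0$.*
3. *If $M/M_*\to\infty$, then $\mathbb P[Z>0]\to1$.*

The proof is given in Section 4.4. To interpret the three cases, note that the inlier gradient on $\mathbb S$ is as rough as Brownian motion, so its near-zeros resemble a set of dimension $k/2$. A spurious minimizer needs this set to pass close to an intersection of $q$ outlier hyperplanes. That happens easily when $k/2>q$.

**Theorem 2 (mean).** *We have $\mathbb EZ\sim\bar Z$, where*
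$$\bar Z=|\mathbb S|\,(M)_q\Big(\frac{c_D}{Nc_d}\Big)^q\frac{(Nc_d+Mc_D)^k}{(2\pi\sigma^2)^{k/2}}\asymp\Lambda .$$
*If $M\to\infty$ and $K>0$ is fixed, the expected number of spurious minimizers with $|P_{\mathcal S^\perp}b|\le Kw$ is asymptotic to $\mathbb P[\chi^2_q\le K^2]\,\bar Z$.*

The proof is given in Section 4.2. To describe the fluctuations, let $W$ be white noise on $(\mathbb S,\nu)$ and put
$$H(s)=\sqrt d\int|x\cdot s|\,W(dx),\qquad V(s)=\nabla H(s)=\sqrt d\int\operatorname{sign}(x\cdot s)P_{T_s}x\,W(dx).$$
Each $V(s)$ is standard Gaussian in $T_s$. With $\psi_\varepsilon(z)=\varepsilon^{-k}e^{-|z|^2/(2\varepsilon^2)}$, let $L_\varepsilon=\int\psi_\varepsilon(V(s))\,d\nu(s)$.

**Lemma 2.** *As $\varepsilon\to0$, $L_\varepsilon$ converges in $L^2$ to a nonconstant random variable $L$ of mean one. Moreover, $L>0$ almost surely.*

**Theorem 3 (limit law).** *If $M/M_*\to\infty$, then $Z/\bar Z$ converges in law to $L$.*

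The proofs are given in Appendix B and Section 4.3. The limit depends only on $d$, and it is the same whether the outliers are a small minority or an overwhelming majority.

### 2.3 Comparison with Existing Results

For $M_*\ll M\ll N^2$, the global minimizers are correct by Zhu et al. (2018, Theorem 2), yet there are of order $\Lambda$ spurious minimizers. By Theorems 2 and 3 and the positivity of $L$, most of them make an angle of order $\sqrt M/N$ with $\mathcal S$. The width of the band of Zhu et al. therefore has the optimal order in $M$ and $N$.

For their different objective, Wang, Díaz and Jiang (2026) obtain a lower bound on the mean and existence with constant probability. Two further arguments are needed here. Existence with probability tending to one rests on $L>0$, since $Z$ does not concentrate. Absence when $k=2q$ rests on a range estimate (Lemma 7), since the mean does not tend to zero there.

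## 3. Consequences for the Linear Programming Method

The Alternating Linearization and Projection (ALP) method replaces $b_0$ by the normalized minimizer of $f(x)$ subject to $x\cdot b_0=1$.

**Corollary 1.** *Almost surely, each spurious minimizer $b$ has a neighborhood from which ALP reaches $b$ in one step and stays there. If $M/M_*\to\infty$ and $\phi_0=o(\sqrt M/N)$, then with probability tending to one ALP fails on a nonempty open set of initial points whose angle from $\mathcal S$ exceeds $\phi_0$.*

*Proof.* By Lemma 1, $\partial f(b)=f(b)b+g(b)+\overline{\Pi}_{I(b)}$ is a neighborhood of $f(b)b$ in the hyperplane $\{z:z\cdot b=f(b)\}$. For $b_0$ near $b$, it is also a neighborhood of $f(b)b_0/(b_0\cdot b)$. So if $x\cdot b_0=1$, then
$$f(x)\ge\max_{z\in\partial f(b)}z\cdot x\ge f(b)/(b_0\cdot b),$$
with equality throughout exactly when $x=b/(b_0\cdot b)$.

The number of spurious minimizers within angle $\phi_0$ of $\mathcal S$ has mean $o(\bar Z)$ by Theorem 2. Theorem 3 and Lemma 2 then give the second claim. ∎

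## 4. Proofs

### 4.1 Preliminaries

Write $b=b(s,y)=\sqrt{1-|y|^2}\,s+y$ with $s\in\mathbb S$, $y\in\mathcal S^\perp$ and $|y|<1$. Then $db=(1-|y|^2)^{(k-1)/2}ds\,dy$. Let $\Gamma$ be the rotation in $\operatorname{span}(s,y)$ taking $s$ to $b$, and put $\hat g(b)=\Gamma^{-1}g(b)\in T_s\oplus\mathcal S^\perp$. An inlier $x$ contributes
$$\big(\operatorname{sign}(x\cdot s)P_{T_s}x,\ -|x\cdot s|\,y\big) \tag{2}$$
to $\hat g(b)$. An outlier contributes a centered, rotation invariant vector with covariance $I/D$, whose law does not depend on $y$.

Let $I$ index $j\le k$ inliers and $m-j$ outliers. Apply the coarea formula to the two projections of the manifold $\{(b,a_I):b\perp a_I\}$. For $F\ge0$ depending on $b$ and the data, this gives the Kac–Rice identity
$$\mathbb E\sum_{b\perp a_I,\ b\notin\mathcal S^\perp}F(b)=\gamma_d^j\gamma_D^{m-j}\iint(1-|y|^2)^{\frac{k-1-j}2}\,\mathbb E_b\big[|\det a_I|F(b)\big]\,ds\,dy. \tag{3}$$
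Under $\mathbb E_b$, the points of $I$ are uniform on the unit sphere of $T_s$ (inliers) or of $b^\perp$ (outliers), and all points remain independent. The determinant is taken in $b^\perp$. Under $\mathbb E_b$, the law of $\Gamma^{-1}\Pi_I$ does not depend on $y$.

The next three lemmas are proved in Appendix A.

**Lemma 3.** *Let $a$ be a uniform unit vector in $\mathbb R^p$, $p\ge2$. Let $b,b'$ be unit vectors at angle $u\le2\pi/3$, and let $t\perp b$, $t'\perp b'$. Then $\operatorname{sign}(a\cdot b)\,a\cdot t+\operatorname{sign}(a\cdot b')\,a\cdot t'$ has mean zero and variance $\asymp|t+t'|^2+u(|t|^2+|t'|^2)$.*

**Lemma 4.** *Let $S$ be a sum of independent vectors in $\mathbb R^p$ of norm at most $B$, and let $\Sigma=\operatorname{Cov}S$. For all $z$,*
$$\mathbb P[|S-z|\le r]\le C_{p,B,r}\det(I+\Sigma)^{-1/2}\exp\big(-|(I+\Sigma)^{-1/2}(z-\mathbb ES)|\big).$$

Let $\Sigma(s,s')$ be the covariance of $(V(s),V(s'))$, and define
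$$\Delta_{\varepsilon,\varepsilon'}(s,s')=\det\big(\Sigma(s,s')+\operatorname{diag}(\varepsilon^2I,\varepsilon'^2I)\big)^{-1/2}.$$
With $L_0=L$, Appendix B shows that
$$\mathbb E[L_\varepsilon L_{\varepsilon'}]=\iint\Delta_{\varepsilon,\varepsilon'}\,d\nu\,d\nu\qquad(\varepsilon,\varepsilon'\ge0). \tag{4}$$
Put $V_N(s)=\sigma^{-1}P_{T_s}g(s)$. This field has the same covariance as $V$, because the projection of an outlier onto $\mathcal S$ is rotation invariant with mean squared length $d/D$.

**Lemma 5.** *Let $M\to\infty$ and $\Theta=(2\pi\sigma^2)^{k/2}(M/D)^{q/2}$. Fix $s'\ne\pm s$, $\eta,\eta'\in\mathcal S^\perp$ and $\varepsilon>0$, and put $b=b(s,w\eta)$, $b'=b(s',w\eta')$. Uniformly over convex subsets $\Pi,\Pi'$ of a fixed ball,*
$$\begin{aligned}\Theta\,\mathbb P[\hat g(b)\in\Pi]&\to\varphi(\eta)\operatorname{vol}\Pi,\\ \Theta\,\mathbb E[\psi_\varepsilon(V_N(s'));\hat g(b)\in\Pi]&\to\varphi(\eta)\,\Delta_{0,\varepsilon}(s,s')\operatorname{vol}\Pi,\\ \Theta^2\,\mathbb P[\hat g(b)\in\Pi,\hat g(b')\in\Pi']&\to\varphi_{s,s'}(\eta,\eta')\,\Delta_{0,0}(s,s')\operatorname{vol}\Pi\operatorname{vol}\Pi'.\end{aligned}$$
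*Here $\varphi$ is the standard Gaussian density and $\varphi_{s,s'}$ is a probability density. The same limits hold if boundedly many data points are deleted.*

### 4.2 Proof of Theorem 2

Apply (3) with $F=\mathbf 1\{g(b)\in\Pi_I\}$ and sum over $I$. The sets with $j$ inliers carry total weight $\beta_j=\binom Nj\binom M{m-j}\gamma_d^j\gamma_D^{m-j}$, and $\sum_j\beta_j\lesssim M^qn^k$.

*Tails.* By reflection in $T_s$, the covariance of $\hat g(b)$ is block diagonal. After adding the identity, its eigenvalues are of order $n$ on $T_s$ and lie between $cM$ and $C(M+N|y|^2)$ on $\mathcal S^\perp$. The mean lies in $\mathcal S^\perp$ and has length $\asymp N|y|$. So Lemma 4 gives, also after deleting boundedly many points,
$$\mathbb P[|g(b)|\le C]\lesssim n^{-k/2}M^{-q/2}\big(e^{-c|y|/w}+e^{-c\sqrt N}\big). \tag{5}$$
The weight in (3) is at most $(1-|y|^2)^{-1/2}$, which is integrable. Since $w\asymp\sqrt M/N$, the region $|y|>Kw$ contributes at most $(Ce^{-cK}+o(1))\Lambda$.

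*The constant.* Expanding the determinant by Gram–Schmidt, inliers first, gives
$$\mathbb E_b(\det a_I)^2=\frac{k!}{(k-j)!\,k^j}\cdot\frac{(m-j)!}{m^{m-j}}.$$
As $\operatorname{vol}\Pi_I=2^m|\det a_I|$, we obtain
$$\sum_j\beta_j\mathbb E_b[|\det a_I|\operatorname{vol}\Pi_I]=\sum_{j=0}^k\binom kj(N)_j(M)_{m-j}c_d^jc_D^{m-j}\sim(M)_qc_D^q(Nc_d+Mc_D)^k. \tag{6}$$

By passing to subsequences, we may assume that $M\to\infty$ or that $M$ is constant.

*Case $M\to\infty$.* Substitute $y=w\eta$ and use Lemma 5, with (5) for domination. The region $|y|\le Kw$ contributes (6) times $(1+o(1))|\mathbb S|\,w^q\Theta^{-1}\mathbb P[\chi_q^2\le K^2]$. Since $w^q/\Theta=(Nc_d)^{-q}(2\pi\sigma^2)^{-k/2}$, both claims follow.

*Case $M$ constant.* By (2), $\hat g(b)$ has the law of $(\xi,\zeta-hy)$, where $|\zeta|\le M$, $h=\sum_x|x\cdot s|$, and the law of $(\xi,\zeta,h)$ is free of $y$. Outside an event of probability $O(e^{-cN^{1/3}})$, we have $|h-Nc_d|\le N^{2/3}$. Then only $|y|\lesssim1/N$ contributes, and for $\Pi=\Gamma^{-1}\Pi_I$,
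$$\int\mathbf 1\{(\xi,\zeta-hy)\in\Pi\}\,dy=h^{-q}\operatorname{vol}_q\{z:(\xi,z)\in\Pi\}.$$
By the local limit theorem for nonlattice i.i.d. sums (Stone, 1965), the last volume has mean $\sim(2\pi\sigma^2)^{-k/2}\operatorname{vol}\Pi$. Lemma 4 gives domination, and (6) finishes the proof. ∎

### 4.3 Proof of Theorem 3

Fix $K\ge1$ and $\delta\in(0,1)$. Call a spurious minimizer *regular* if $|y|\le Kw$ and $|a_i\cdot b|>2\delta/n$ for all $i\notin I(b)$. Let $Z'$ count the regular ones. A given point violates the second condition with probability $O(\delta/n)$. Conditioning on that point in (3) and using (5), we get
$$\kappa:=\limsup\mathbb E(Z-Z')/\bar Z\le C(e^{-cK}+\delta), \tag{7}$$
with $c,C$ independent of $K,\delta$. For two points $b,b'$, let $v\in[0,\pi/2]$ be the angle between the lines through $s$ and $s'$.

**Lemma 6.** *Fix $r\in(0,\pi/2]$ and let $N$ be large. For any $M\ge q$, the expected number of ordered pairs of regular minimizers with $v\le r$, equal pairs included, is at most*
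$$C_{K,\delta}\,\Lambda^2\big(r^{k/2}+(M_*/M)^q\big).$$
*The expected number with $v>r$ and $I(b)\cap I(b')\ne\emptyset$ is at most $C_{K,\delta,r}\Lambda^2/M$.*

*Proof.* Let $\mathcal E(b)$ be the event that $|g(b)|\le2m+2$ and at least $q$ outliers lie in the slab $\{a:|a\cdot b|\le1/n\}$. The caps of radius $\delta/n$ around regular minimizers are disjoint. No inactive point changes sign on such a cap, so $\mathcal E$ holds throughout it. The first expectation is therefore at most
$$Cn^{2m}\iint_{|y|,|y'|\le Cw,\ v\le2r}\mathbb P[\mathcal E(b)\cap\mathcal E(b')]\,db\,db'. \tag{8}$$
By symmetry we may take $s\cdot s'\ge0$. The angle $u$ between $b$ and $b'$ then satisfies $u\asymp v+|y-y'|$.

*Slabs.* An outlier lies in one slab with probability $O(1/n)$, and in both with probability $O(1/(n(1+nu)))$. Summing over pairs of $q$-sets of outliers according to their overlap gives a factor
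$$C\,(M/n)^q\big(M/n+(1+nv)^{-1}\big)^q. \tag{9}$$
Condition on the chosen outliers and delete them. This changes $g$ by $O(1)$.

*Covariance.* For $t\perp b$ and $t'\perp b'$, let
$$Q(t,t')=|t|^2+|t'|^2+\operatorname{Var}(t\cdot g(b)+t'\cdot g(b')).$$
We claim that
$$Q(t,0)\gtrsim n|P_{T_s}t|^2+M|t|^2,\qquad Q(t,t')\gtrsim nv|P_{T_{s'}}t'|^2+(1+Mu)|t'|^2.$$
The terms with $M$ come from Lemma 3 for the outliers, or from $|t|^2+|t'|^2$ if $M\le4q$. When $M\ge N$ they dominate the other terms. When $M\le N$, apply Lemma 3 in $\mathcal S$ to the first component of (2). The second component has total variance $O(Nw^2)(|t|^2+|t'|^2)$, which is absorbed because $Nw^2\lesssim1$. This proves the claim. Taking a Schur complement gives
$$\det Q\gtrsim n^kM^q(1+nv)^k(1+Mu)^q.$$

*Drift.* Let $e\in\mathcal S^\perp$ be the direction of $y'-y$, and take $(t,t')=(P_{b^\perp}e,-P_{b'^\perp}e)$. An inlier contributes $(e\cdot y')|x\cdot b'|-(e\cdot y)|x\cdot b|$. This has mean at least $c_d|y-y'|/2$ and size $O(\min(u,w))$. Hence $Q(t,t')\lesssim1+Mu+Nuw\lesssim1+Mu$, and Lemma 4 yields
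$$\mathbb P[|g(b)|,|g(b')|\le C]\lesssim\frac{\exp\big(-cN|y-y'|/\sqrt{1+Mu}\big)}{n^{k/2}M^{q/2}(1+nv)^{k/2}(1+Mu)^{q/2}}. \tag{10}$$

*Integration.* We have
$$\int(1+Mu)^{-q/2}\exp\big(-cN|y-y'|/\sqrt{1+Mu}\big)\,dy'\lesssim N^{-q}.$$
Indeed, where $M|y-y'|\le1+Mv$, replace $1+Mu$ by $1+Mv$. Elsewhere, replace it by $M|y-y'|$ and rescale $y-y'$ by $M/N^2$. The integral over $y$ gives $O(w^q)$. So (8) is at most
$$C\Lambda n^k(n/N)^q\int_0^{2r}\big(M/n+(1+nv)^{-1}\big)^q(1+nv)^{-k/2}v^{k-1}\,dv.$$
The term $M/n$ contributes $O(\Lambda^2r^{k/2})$, and it dominates when $M\ge N$. When $M\le N$, the other term contributes at most
$$C\Lambda\int_0^{\pi n}(1+z)^{k/2-q-1}dz\asymp\Lambda N^{k/2-q}M_*^q\asymp\Lambda^2(M_*/M)^q.$$

For the second assertion, repeat the argument with $v\ge r/2$. A shared outlier restricts (9) to overlapping sets, which gains a factor $O(1/M)$. A shared inlier must lie in both slabs, which gains $O(N/n^2)=O(1/M)$. ∎

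Now let $M/M_*\to\infty$, so that $M\to\infty$. To count pairs with $v>r$ and disjoint active sets $I,I'$, apply (3) to each set. Given $a_I$ and $a_{I'}$, the remaining sums must lie in bounded translates of $\Pi_I$ and $\Pi_{I'}$. By Lemma 5, (4) and (6), with (10) for domination, the expected number of such pairs is at most $(\mathbb EL^2+o(1))\bar Z^2$. Adding the pairs in Lemma 6 and letting $r\to0$ gives
$$\limsup\mathbb E(Z'/\bar Z)^2\le\mathbb EL^2.$$

Put $L^N_\varepsilon=\int\psi_\varepsilon(V_N)\,d\nu\le\varepsilon^{-k}$. By the central limit theorem and Fubini's theorem, all its moments converge to those of $L_\varepsilon$. Hence it converges in law.

Repeat Section 4.2 with the extra factor $L^N_\varepsilon$, using the second limit in Lemma 5. The points of $I$ change $V_N$ only by $O(1/\sigma)$, so (4) gives $\mathbb E[ZL_\varepsilon^N]/\bar Z\to\mathbb E[LL_\varepsilon]$. Expanding $\mathbb E(Z'/\bar Z-L_\varepsilon^N)^2$ now shows that
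$$\limsup\mathbb E|Z/\bar Z-L^N_\varepsilon|\le\kappa+\big(\mathbb E(L-L_\varepsilon)^2+2\varepsilon^{-k}\kappa\big)^{1/2}.$$
Let $K\to\infty$ and $\delta\to0$, and then let $\varepsilon\to0$. ∎

### 4.4 Proof of Theorem 1

Part 3 follows from Theorem 3 and Lemma 2. For part 2, choose $K,\delta$ so that $\kappa<1/2$ in (7). Then use $\mathbb P[Z'>0]\ge(\mathbb EZ')^2/\mathbb EZ'^2$ and Lemma 6 with $r=\pi/2$.

Part 1 is vacuous for $k>2q$. For $k<2q$ it follows from $\mathbb EZ\asymp(M/M_*)^q$. It remains to treat $k=2q$.

Let $\{(\theta,p)\}$ be a Poisson process on $S^{k-1}\times\mathbb R$ with intensity $\gamma_d\,d\theta\,dp$, where $d\theta$ is the uniform probability measure. Define the centered field
$$X(t)=\sum_{(\theta,p)}\theta\,[\operatorname{sign}(\theta\cdot t-p)-\operatorname{sign}(-p)]-c_dt,\qquad t\in\mathbb R^k.$$

**Lemma 7.** *Let $k=2q$ and $\ell\ge2$, and let $B$ be congruent to $[0,\ell]^q\times[0,1]^q$. The unit neighborhood of $X(B)$ has expected volume $O(\ell^q/\log\ell)$.*

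The proof is given in Appendix C. We use it to show that $\mathbb P[Z>0]\lesssim M^q/\log N+o(1)$ whenever $M\le\log N$.

Put $G(s)=\sum_x\operatorname{sign}(x\cdot s)x$ and $h(s)=\sum_x|x\cdot s|$, with sums over the inliers. By Hoeffding's inequality and a net, $\sup_s|h(s)-Nc_d|\le N^{2/3}$ with probability $1-o(1)$. We bound the probability that this holds and $Z>0$.

Let $\rho=N^{-9/10}$. Cover $\mathbb S$ by $O(\rho^{-k})$ charts
$$s=\frac{s_0+t/N}{|s_0+t/N|},\qquad t\in T:=T_{s_0},\quad|t|\le N\rho.$$
Suppose $b(s,y)$ is a spurious minimizer with $s$ in this chart. Let $J$ be a set of $q$ active outliers, and let $\bar o=\sum_o\operatorname{sign}(o\cdot b)o$, summed over all outliers. By (2) and $|g(b)|\le m$, we first get $|y|\lesssim M/N$, and then
$$Nc_d\,y=P_{\mathcal S^\perp}\bar o+O(1),\qquad P_TG(s)-c_dt=-P_T\bar o+O(1). \tag{11}$$
The equations $o\cdot b=0$ now give
$$(P_To)\cdot t=-N\,o\cdot s_0-c_d^{-1}\,o\cdot P_{\mathcal S^\perp}\bar o+O(1)\qquad(o\in J). \tag{12}$$

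*The outliers.* Call an outlier *near* if $|o\cdot s_0|\le2\rho$. All members of $J$ are near. If $z$ other outliers are near, then $\bar o$ has at most $3^z$ possible values.

Let $A$ be the $q\times2q$ matrix with rows $P_To$, $o\in J$. For each value of $\bar o$, (12) confines $t$ to $O(\det(AA^\top)^{-1/2})$ boxes congruent to $[0,2N\rho]^q\times[0,1]^q$. These boxes depend only on the outliers.

Given that $J$ is near, $\det(AA^\top)^{-1/2}$ has bounded mean. Indeed, each Gram–Schmidt factor is the length of a projection onto a subspace of $T$ of dimension at least $q+1\ge2$. Also $\mathbb E3^z=(1+O(\rho))^M=O(1)$. So the expected number of boxes, over all charts, all $J$ and all $\bar o$, is $O(\rho^{-k}M^q\rho^q)=O(M^q\rho^{-q})$.

*The inliers.* Fix a box and $\bar o$. An inlier $x$ has $\operatorname{sign}(x\cdot s)=\operatorname{sign}(\theta\cdot t-p)$, where $\theta=P_Tx/|P_Tx|$ and $p=-Nx\cdot s_0/|P_Tx|$. Only inliers with $|p|\le CN\rho$ can change sign in the box. In this window $\theta$ is uniform and independent of $p$, and $p$ has density $(\gamma_d/N)(1+O(\rho^2))$.

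Binomial probabilities with success parameter at most $1/2$ are bounded by a constant times the Poisson probabilities with the same mean. Since $N\rho^2\to0$, the configuration in the window has bounded density with respect to the Poisson process above. Replacing each $P_Tx$ in the window by $\theta$ costs $o(1)$ in total. So on the box, $P_TG(s)-c_dt$ is the field $X(t)$ of this configuration, plus a constant vector, plus $o(1)$.

Condition on the configuration. Except with probability $e^{-cN}$, at least $N/2$ inliers lie outside the window. By Lemma 4, their contribution to the constant vector falls in any given unit ball with probability $O(N^{-q})$. By Lemma 7, the second relation in (11) holds somewhere in the box with probability
$$O\big(N^{-q}(N\rho)^q/\log N\big)=O(\rho^q/\log N).$$
Multiplying by the expected number of boxes gives $O(M^q/\log N)$. ∎

## 5. Conclusions

The DPCP landscape acquires spurious minima long before its global minimizers fail. The threshold is always sublinear in $N$, and it is of constant order once $3d>2D+1$. The minima lie in a band of vanishing measure, so this is consistent with the success of well-initialized algorithms. Our results concern fixed dimensions and noiseless inliers. The case where $D$ grows with $N$ remains open.

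## Appendix A. Proofs of Lemmas 3–5

**Lemma 3.** Let $e_1,e_2$ be the directions of $b+b'$ and $b-b'$. The signs disagree on the wedge $\mathcal W=\{|a\cdot e_1|<\tan(u/2)|a\cdot e_2|\}$, which has probability $u/\pi$.

Off $\mathcal W$, the squared variable is $(a\cdot(t+t'))^2$, and this contributes $\asymp|t+t'|^2$. On $\mathcal W$ it is $(a\cdot(t-t'))^2$. The matrix $\mathbb E[aa^\top;\mathcal W]$ is diagonal in an orthonormal basis extending $e_1,e_2$. Its diagonal entries are $O(u)$, and all but the first are $\gtrsim u$. The missing component is controlled by
$$(t-t')\cdot e_1=-\tan(u/2)\,(t+t')\cdot e_2.$$
The mean vanishes by symmetry. ∎

**Lemma 4.** For $|t|\le1/(2B)$, symmetrizing each summand gives $|\mathbb Ee^{it\cdot S}|\le e^{-ct^\top\Sigma t}$. Esseen's (1968) inequality bounds the probability of any ball of radius $r$ by a constant times the integral of this modulus over $|t|\le1/(2B)$. This gives the claim without the exponential factor.

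Now tilt by $e^{\tau\cdot S}$, where $\tau=(I+\Sigma)^{-1/2}e$ and $|e|=1$. The summands stay independent, and their laws change by factors in $[e^{-2B},e^{2B}]$. So their covariances stay comparable and the same bound applies. Moreover $\mathbb Ee^{\tau\cdot(S-\mathbb ES)}\le e^{C\tau^\top\Sigma\tau}\le e^C$. Undoing the tilt gains the factor $Ce^{-\tau\cdot(z-\mathbb ES)}$. Optimize over $e$. ∎

**Lemma 5.** Divide the tangential parts of $\hat g(b),\hat g(b')$ by $\sigma$ and the normal parts by $\sqrt{M/D}$. By (2) and Lindeberg's theorem, the result converges in law to
$$(V(s),\,U-\eta,\,V(s'),\,U'-\eta').$$
Here $(U,U')$ is Gaussian and independent of $V$, with standard marginals and cross-covariance $\mathbb E[\operatorname{sign}(x\cdot s)\operatorname{sign}(x\cdot s')]\,I$. Let $\varphi_{s,s'}$ be its density.

For arbitrary $t,t'$, the variable $\operatorname{sign}(a\cdot b)a\cdot t+\operatorname{sign}(a\cdot b')a\cdot t'$ equals $a\cdot(t+t')$ on one open subset of the sphere and $a\cdot(t-t')$ on another. So it is not supported on a translate of a lattice unless $t=t'=0$. By compactness, its characteristic function at $1$ has modulus at most $e^{-c(|t|^2+|t'|^2)}$, for bounded $t,t'$ and $b'$ bounded away from $\pm b$.

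Apply this in $\mathcal S$ to the inliers and in $\mathbb R^D$ to the outliers. On each bounded set of frequencies, the characteristic function of $(\hat g(b),\hat g(b'))$ then has modulus at most
$$\exp\big(-cn(|P_{T_s}t|^2+|P_{T_{s'}}t'|^2)-cM(|t|^2+|t'|^2)\big).$$
Fourier inversion and dominated convergence give the first and third limits for integrable test functions with compactly supported Fourier transform.

For the second limit, write $\psi_\varepsilon(z)=\varepsilon^{-k}\mathbb Ee^{i\tau\cdot z}$ with $\tau\sim\mathcal N(0,\varepsilon^{-2}I)$. Use the same bound with $\eta'=0$ and $t'=\tau/\sigma$. The event $|\tau|>\sigma$ has probability $o(1/\Theta)$.

For positive measures, convergence on this class of test functions implies vague convergence, as in Stone (1965). The limits are multiples of Lebesgue measure, so the convergence is uniform over convex subsets of a ball. ∎

## Appendix B. Proof of Lemma 2

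Gaussian convolution gives (4) for $\varepsilon,\varepsilon'>0$. As these tend to zero, $\Delta_{\varepsilon,\varepsilon'}$ increases to $\Delta_{0,0}$, which is $O(v^{-k/2})$ by Lemma 3 and hence integrable. Thus $L_\varepsilon$ is Cauchy in $L^2$, (4) holds in general, and $\mathbb EL=1$. By Fischer's determinant inequality $\Delta_{0,0}\ge1$, and $\Delta_{0,0}$ blows up at the diagonal. So $\mathbb EL^2>1$.

For positivity, we reveal $H$ one block of frequencies at a time. At stage $j$ we find local time near the minimum of the revealed part, with conditional probability $\gtrsim1/\log j$.

### B.1 Splitting the Frequencies

By the Funk–Hecke formula, the kernel $|x\cdot s|$ has eigenvalues of modulus $\asymp\ell^{-(k+3)/2}$ on spherical harmonics of even degree $\ell\ge2$, and it annihilates odd degrees (Groemer, 1996, §3.4). The multiplicities are $\asymp\ell^{k-1}$. So $H=\sum_{\ell\text{ even}}H_\ell$ with independent isotropic terms, and $\operatorname{Cov}\nabla H_\ell(s)\asymp\ell^{-2}I$. Derivatives of $H_\ell$ of order $i$ have variance $O(\ell^{2i-4})$.

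Use the chart $z\mapsto(s_0+z)/|s_0+z|$, for $z\in T_{s_0}$ with $|z|\le1$. Let $V_R$ be the gradient of $\sum_{\ell>R}H_\ell$ in this chart, and put $u=|z-z'|$. Then $\operatorname{Cov}V_R(z)\asymp R^{-1}I$.

By Lemma 3, the increment of the full gradient has covariance $\asymp uI$, and the degrees up to $R$ contribute only $O(Ru^2)$. So the increment of $V_R$ has covariance $\asymp uI$ when $Ru\le c'$, for a small constant $c'$.

Let $\tau_R$ be the standard deviation of $\alpha\cdot V_R(z)+\beta\cdot(V_R(z')-V_R(z))$. It decreases in $R$. For $Ru\le c'$, the triangle inequality gives
$$\tau_R\ge c|\alpha|R^{-1/2}-C|\beta|\sqrt u,\qquad \tau_R\ge\tau_{c'/u}\ge(c|\beta|-C|\alpha|)\sqrt u.$$
Add a large multiple of the second inequality to the first. For a small constant $c''$, we get
$$\tau_R^2\asymp|\alpha|^2/R+u|\beta|^2\qquad(Ru\le2c''). \tag{13}$$

### B.2 One Stage

Let $R=R_j=2^{j^2}$, and let $\mathcal F_j$ be generated by $H_{\le R}=\sum_{\ell\le R}H_\ell$. Dudley's entropy bound and the variances above give $\mathbb E\|H_{\le R}\|_{C^2}\lesssim\sqrt{R\log R}$. Hence the events $\Omega_j=\{\|H_{\le R}\|_{C^2}\le j^3\sqrt R\}$ almost surely hold for all large $j$. In this subsection $j$ is large, and all expectations are conditional on $\mathcal F_j$, on the event $\Omega_j$.

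Center the chart at a measurably chosen global minimizer of $H_{\le R}$. Put $z=c''\zeta/R$ with $|\zeta|\le1$. Write $\sqrt R$ times the chart gradient of $H$ as $\nabla\Phi(\zeta)+\Xi(\zeta)$, where $\Xi=\sqrt R\,V_R$. The function $\Phi$ is $\mathcal F_j$-measurable and minimal at $0$, and $\nabla\Phi+\mathrm{id}$ is $\lambda$-Lipschitz with $\lambda=Cj^3$. From now on let $u=|\zeta-\zeta'|$. By (13),
$$\operatorname{Cov}\big(\Xi(\zeta),\Xi(\zeta')-\Xi(\zeta)\big)\asymp\operatorname{diag}(I,uI). \tag{14}$$

We borrow the tilting device of the Alexandrov–Bakelman–Pucci estimate. For $|x|\le1/4$, let $\zeta(x)$ be a measurably chosen minimizer of $\Phi(\zeta)+|\zeta|^2/2-x\cdot\zeta$ on the unit ball. Comparison with $\zeta=0$ gives $|\zeta(x)|\le1/2$, so
$$\nabla\Phi(\zeta(x))+\zeta(x)=x. \tag{15}$$
Let $\mu$ be the law of $\zeta(x)$ for uniform $x$. By (15), $\mu$ has density $O(\lambda^k)$.

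Let $Y_j$ be the $L^2$ limit of $(2\pi)^{-k/2}\int\psi_\varepsilon(\nabla\Phi+\Xi)\,d\mu$ as $\varepsilon\to0$. It exists by dominated convergence, since the two-point densities are $O(u^{-k/2})$. As $\mu$ has bounded density and the chart has bounded distortion,
$$Y_j\le C_jL. \tag{16}$$

The mean of $Y_j$ is the $\mu$-average of the density of $\Xi(\zeta)$ at $-\nabla\Phi(\zeta)$. Since $|\nabla\Phi|\le1$ there, $\mathbb EY_j\ge a$ for a constant $a>0$.

Likewise, $\mathbb EY_j^2$ is the $\mu\otimes\mu$-average of the joint density. Let $r=|x-x'|$. By (15), $u\ge r/\lambda$ and $|\nabla\Phi(\zeta)-\nabla\Phi(\zeta')|\ge r-u$. So by (14), the joint density is at most
$$Cu^{-k/2}e^{-cr^2/u}\lesssim\min\{r^{-k},(\lambda/r)^{k/2}\}.$$
Integrating against $r^{k-1}dr$ gives $\mathbb EY_j^2\lesssim\log\lambda\lesssim\log j$.

Next we show that $Y_j$ is almost determined by the following block of frequencies. Let $Y_j'=\mathbb E[Y_j\mid\mathcal F_{j+1}]$ and $\epsilon=R_j/R_{j+1}$. The formula for $\mathbb EY_j'^2$ is that for $\mathbb EY_j^2$, except that the degrees above $R_{j+1}$ are sampled independently at $\zeta$ and $\zeta'$. This changes the covariance by $O(\epsilon)$.

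For $u\ge\sqrt\epsilon$, that is a relative change of $O(\sqrt\epsilon)$ by (14), so the density changes by $O(\sqrt\epsilon\,u^{-k/2})$. Pairs with $u<\sqrt\epsilon$ contribute $O(\lambda^k\epsilon^{k/4})$ to $\mathbb EY_j^2$. Therefore
$$\mathbb E(Y_j-Y_j')^2=\mathbb EY_j^2-\mathbb EY_j'^2\lesssim j^{3k}2^{-j/2}. \tag{17}$$

### B.3 Combining the Stages

By the Paley–Zygmund inequality, $\mathbb P[Y'_j\ge a/2\mid\mathcal F_j]\gtrsim1/\log j$ on $\Omega_j$. The event $\Omega_j\cap\{Y_j'\ge a/2\}$ belongs to $\mathcal F_{j+1}$. By Lévy's conditional Borel–Cantelli lemma, it almost surely occurs infinitely often. By (17), $(Y_j-Y'_j)\mathbf 1_{\Omega_j}\to0$ almost surely. So some $Y_j$ is positive, and (16) gives $L>0$. ∎

## Appendix C. Proof of Lemma 7

View $(\theta,p)$ as the hyperplane $\{t:\theta\cdot t=p\}$. The process is invariant under rigid motions.

A *box of level $j$* is a grid translate of $[0,3^j]^q\times[0,1]^q$ in the first $q$ coordinates. Boxes of level $0$ are *cells*. Let $A(B)$ be the unit neighborhood of $X(B)$, and put $r_j=3^{-jq}\,\mathbb E\operatorname{vol}A(B)$ for $B$ of level $j$. If $z$ hyperplanes meet a cell $t$, then $\operatorname{vol}A(t)\lesssim(1+z)^k$. So $r_0$ is finite, and $r_j$ is nonincreasing by subadditivity.

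We will show that for large $J$,
$$r_{2J}\ge1/J\quad\Longrightarrow\quad r_J\ge cJr_{2J}^2. \tag{18}$$
Then $2Jr_{2J}\le\max\{2,C\sqrt{Jr_J}\}$, so $Jr_J$ is bounded along powers of two. Monotonicity gives $r_j=O(1/j)$, which is the lemma.

*Overlap.* Let $P$ be a box of level $j+1$ with center $t_P$. Let $B,B'$ be its children at the lowest and highest corners. Let $\mathcal H$ be the family of hyperplanes with $\theta$ in a small fixed cap around $e_1$ and $|p-\theta\cdot t_P|\le3^j/4$. Each of these strictly separates $B$ from $B'$. Define
$$Y=2\sum_{\mathcal H}\theta-\mathbb E\Big[2\sum_{\mathcal H}\theta\Big],\qquad S(P)=3^{-j/2}\big(\operatorname{diam}X(P)+|Y|\big).$$
Given the hyperplanes outside $\mathcal H$, the sets $A(B)$ and $A(B')-Y$ are fixed up to a common translation.

The vector $Y$ is centered compound Poisson, with a fixed nonlattice jump law and rate proportional to $3^j$. For fixed $a'$ and large $j$, its law dominates $c\,3^{-jq}$ times Lebesgue measure on the ball of radius $a'3^{j/2}$. To see this, split off a part of rate one, whose two-jump term has density bounded below on some ball, and apply Stone's theorem to the rest. The exponent is $jk/2=jq$.

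If $S(P)\le a$, then $A(B)\cup(A(B')-Y)$ has diameter $O(3^{j/2})$. This diameter does not depend on $\mathcal H$. Integrating over $Y$ therefore gives
$$\mathbb E\operatorname{vol}(A(B)\cap A(B'))\ge c_a3^{-jq}\,\mathbb E[\operatorname{vol}A(B)\operatorname{vol}A(B');S(P)\le a]. \tag{19}$$
The left side is at most $3^{(j+1)q}(r_j-r_{j+1})$.

*Weights.* Order the cells of a box of level $2J$. Let $\omega(t)$ be the volume of the part of $A(t)$ not covered by the sets of earlier cells. From now on, expectations include a uniformly random cell $t$. Thus $\mathbb E\omega=r:=r_{2J}\ge1/J$ and $\mathbb E\omega^2\lesssim1$.

Let $\omega_j$ be the average of $\omega$ over the level-$j$ box containing $t$. For the level-$(j+1)$ box $P$ containing $t$, put $S_j=S(P)$, and let $\omega_j^*$ be the smaller of the averages of $\omega$ over $B$ and $B'$. Since $\operatorname{vol}A(B)\ge\sum_{t\subset B}\omega(t)$, (19) gives
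$$r_j-r_{j+1}\gtrsim_a\mathbb E[\omega_j^{*2};S_j\le a]. \tag{20}$$
All sums below run over $J\le j<2J$.

*Most scales have $S_j\le a$.* The hyperplanes meeting $P$ have intensity $O(3^j)$, and half-spaces form a VC class. The maximal inequality for such classes (van der Vaart and Wellner, 1996, Theorem 2.14.1) gives $\mathbb ES_j\lesssim1$.

Fix $t$ and put $F=\sum_jS_j$. Adding a hyperplane changes $S_j$ by $O(3^{-j/2})$, and only if it meets the corresponding box. The Poisson Poincaré inequality (Last and Penrose, 2017, Theorem 18.7) bounds the variance by the integrated squared effect of adding one point. Hence
$$\operatorname{Var}F\lesssim\sum_j3^j\cdot3^{-j}=J.$$
Deleting the $z$ hyperplanes that meet $t$ changes $F$ by $O(z)$ and makes it independent of $z$. It follows that $\mathbb E[(1+z)^k(F-CJ)_+^2]\lesssim J$. By Cauchy–Schwarz,
$$\mathbb E[\omega F]\le CJr+C\sqrt{rJ}\lesssim Jr.$$
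So for a large constant $a$, Markov's inequality gives
$$\sum_j\mathbb E[\omega_{j+1};S_j\le a]=\sum_j\mathbb E[\omega;S_j\le a]\ge Jr/2. \tag{21}$$

*Most scales split the weight evenly.* The $\omega_j$ form a reverse martingale, so their entropies telescope. Using $x\log(x/y)\ge(\sqrt x-\sqrt y)^2+x-y$ and then Jensen's inequality,
$$\sum_j\mathbb E(\sqrt{\omega_j}-\sqrt{\omega_{j+1}})^2\le\mathbb E[\omega\log(\omega/r)]\le r\log(\mathbb E\omega^2/r^2)\lesssim r\log J. \tag{22}$$
Also $\omega_j^*\ge\omega_{j+1}/2-(\sqrt{\omega^*_j}-\sqrt{\omega_{j+1}})^2$. The last square has mean at most $3^q$ times the $j$th term of (22). Combining this with (21), for large $J$,
$$\sum_j\mathbb E[\omega_j^*;S_j\le a]\ge Jr/4-Cr\log J\ge Jr/8.$$
Summing (20) and applying Cauchy–Schwarz gives $r_J-r_{2J}\gtrsim Jr^2$. This proves (18). ∎
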